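# On the Number of Solutions of Quadratic Equations of Chandrasekhar Type with a General Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the equation $x(s)=f(s)+\lambda x(s)\int_0^1\kappa(s,t)x(t)\,dt$, where $f>0$ and $0<\kappa<1$ are continuous, $\kappa(s,t)+\kappa(t,s)=1$ and $0<\lambda<\lambda_c=(2\int_0^1f)^{-1}$. It has one or two continuous solutions. We prove that a modulus of continuity of $\kappa$ guarantees two solutions for every such $\lambda$ if and only if it satisfies Osgood's condition. For merely continuous kernels, the set of $\lambda$ with two solutions can be any open set containing an interval $(\lambda_1,\lambda_c)$. For discretizations with positive weights, below their critical parameter, we show that all complex solutions are real and we count them exactly. Finally, we give the exact error of two high-order iterative methods started at zero.

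**Keywords** Nonlinear systems · Chandrasekhar's equation · Number of solutions · Osgood condition · Super-Halley method

## 1 Introduction

In this paper, we count the solutions of the integral equation

$$x(s)=f(s)+\lambda x(s)\int_0^1\kappa(s,t)x(t)\,dt \tag{1}$$

and of the systems obtained from it by quadrature,

$$x_i=f_i+\lambda x_i\sum_{j=1}^m\kappa_{ij}\varpi_jx_j,\qquad i=1,\dots,m. \tag{2}$$

Here $f_i=f(t_i)$, $\kappa_{ij}=\kappa(t_i,t_j)$, the nodes $t_j$ are distinct and the weights $\varpi_j$ are positive. Throughout, $f$ is continuous and positive, $\lambda>0$, and

$$\kappa(s,t)+\kappa(t,s)=1. \tag{3}$$

We call $\kappa$ *admissible* if it is also continuous and $0<\kappa<1$.

This class of equations is used in [1, Example 3.2] to test the Super-Halley method and a modification of it. One solution is computed there, and (3) plays no part in the analysis. We ask which other solutions (3) allows. The non-real ones also matter in practice. On the real line through two conjugate simple solutions, a quadratic operator equals $t^2+1$ times a fixed vector, so both methods are trapped on a line that contains no solution.

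We have two goals. The first is to count the solutions of (2) for every kernel (Theorem 3.1), and to show that (3) is exactly the condition that prevents real and non-real solutions from coexisting, among systems with positive coefficients (Theorem 3.2). The second is to decide when (1) has a second solution. We find the sharp condition on the modulus of continuity of $\kappa$ (Theorem 3.4) and describe all the sets of parameters that can occur without it (Theorems 3.3 and 3.5).

For Chandrasekhar's kernel $s/(s+t)$ [2], the study of the number of solutions goes back to Crum [3]; see also [4]. Existence results for more general kernels are given in [5–7]. The quadratic equation for $\int x$ and the existence of the smaller solution are classical. Existence and uniqueness within an orthant are proved below by the usual arguments for weighted centers of monotone complementarity problems [8]. Reality of all solutions is known for critical points of products of powers of real linear forms [9] and for the central curve of a linear program [10]. We know of no earlier version of the general counting formula, of its converse in Theorem 3.2, or of Theorems 3.4 and 3.5.

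## 2 Preliminary Analysis

To treat (1) and (2) together, let $\nu$ be Lebesgue measure on $[0,1]$ or the measure $\sum_j\varpi_j\delta_{t_j}$. In this section, $\kappa$ is any bounded real measurable kernel satisfying (3), and solutions are complex-valued elements of $L^1(\nu)$. We write

$$M(x)=\int x\,d\nu,\qquad a=M(f),\qquad p=f/a,\qquad A(s,t)=2\kappa(s,t)-1.$$

We denote by $K$ and $A$ the integral operators with kernels $\kappa$ and $A$, and we put $F(x)=x-f-\lambda xKx$. By (3), the kernel $A$ is skew-symmetric. Hence $M(hAh)=0$ for every $h$, and

$$M(F(x))=\varphi(M(x)),\qquad\text{where }\varphi(M)=M-a-\tfrac{\lambda}{2}M^2. \tag{4}$$

If $2\lambda a>1$, then $\varphi$ has no real zero and there is no real solution. Otherwise, we define $\theta\in(0,1]$ by

$$2\lambda a=\frac{4\theta}{(1+\theta)^2}.$$

The zeros of $\varphi$ are then $M_1=a(1+\theta)$ and $M_2=a(1+1/\theta)$.

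**Lemma 2.1** *If $2\lambda a\le1$, the solutions of $F(x)=0$ are the functions $x=a(1+\zeta)y$, where $\zeta\in\{\theta,1/\theta\}$ and*

$$yw=p,\qquad w=1-\zeta Ay. \tag{5}$$

*Every solution of (5) satisfies $M(y)=1$.*

*Proof* Integrating (5) gives $M(y)=1$. By (4), every solution $x$ has the form $a(1+\zeta)y$ with $M(y)=1$. For such a function, the relation $\lambda a(1+\zeta)^2=2\zeta$ gives $1-\lambda Kx=w/(1+\zeta)$. Therefore $F(x)=a(yw-p)$. □

When $\theta<1$, we say that $x$ is of the *first type* if $\zeta=\theta$ and of the *second type* if $\zeta=1/\theta$.

**Lemma 2.2** *Let $\zeta>0$.*

(a) *Every solution of (5) is real.*

(b) *Two solutions of (5) with the same sign almost everywhere coincide.*

(c) *If $2\lambda a<1$, then $F'(x)$ is injective at every solution $x$.*

*Proof* (a) Since $\operatorname{Im}w=-\zeta A\operatorname{Im}y$ and $w=p/y$, we have

$$0=M(\operatorname{Im}y\,\operatorname{Im}w)=-M\big(p\,(\operatorname{Im}y)^2/|y|^2\big).$$

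(b) For two solutions $y$ and $\tilde y$, we have in the same way

$$0=M\big((y-\tilde y)(w-\tilde w)\big)=-M\big(p\,(y-\tilde y)^2/(y\tilde y)\big).$$

(c) Let $F'(x)h=0$, where we may take $h$ real. Differentiating (4) gives $\varphi'(M(x))M(h)=0$, so $M(h)=0$. Then $(1+\zeta)F'(x)h=wh-\zeta yAh=0$. We multiply by $h/y$ and integrate to obtain $M(ph^2/y^2)=0$. □

## 3 Main Results

### 3.1 Theoretical Results for the Discrete System

For $I\subseteq\{1,\dots,m\}$, let $\kappa_I=(\kappa_{ij})_{i,j\in I}$, with $\dim\ker\kappa_\emptyset=0$.

**Theorem 3.1** *Suppose that $\kappa_{ij}+\kappa_{ji}=1$ and $2\lambda\sum_j\varpi_jf_j<1$. Then all solutions of (2) in $\mathbb C^m$ are real and simple, and their number is*

$$N=\sum_{I\subseteq\{1,\dots,m\}}(-1)^{\dim\ker\kappa_I}. \tag{6}$$

*Half of them are of each type, and exactly one of each type is positive. Moreover, $N=2^m$ if and only if all principal minors of $(\kappa_{ij})$ are nonzero.*

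In particular, $N$ does not depend on $f$, $\lambda$ or the weights. The sum (6) is a value of the nullity form of the interlace polynomial [11]. Our use of the Euler characteristic follows the counting of bounded regions in [12].

*Proof* Reality and simplicity follow from Lemmas 2.1 and 2.2. Fix $\zeta$ and put $v_i=\zeta\varpi_iy_i$ and $b_i=\zeta\varpi_ip_i>0$. In this proof, $A$ denotes the matrix $(2\kappa_{ij}-1)$. Then (5) becomes

$$v_iw_i=b_i\quad(1\le i\le m),\qquad w=\mathbf 1-Av. \tag{7}$$

For $\sigma\in\{\pm1\}^m$, we define

$$Q_\sigma=\{v:\ \sigma_iv_i\ge0,\ \sigma_iw_i\ge0\text{ for all }i\},\qquad P_\sigma=\{v\in Q_\sigma:\ v\cdot w=0\}.$$

Let $Q_\sigma^+$ be the subset of $Q_\sigma$ where all the inequalities are strict. Every solution of (7) lies in some $Q_\sigma^+$. Since $v\cdot w=\mathbf 1\cdot v$, the set $P_\sigma$ is a polyhedron, and it contains no line.

*Suppose first that $Q_\sigma^+$ contains a point $v^0$.* Skew-symmetry gives

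$$w^0\cdot v+v^0\cdot w=v\cdot w+v^0\cdot w^0.$$

All the products $w_i^0v_i$ and $v_i^0w_i$ are nonnegative on $Q_\sigma$. Hence the sets $\{v\in Q_\sigma:v\cdot w\le C\}$ are compact. It follows that $\sum_i(v_iw_i-b_i\log(v_iw_i))$ attains its minimum on $Q_\sigma^+$.

The map $v\mapsto(v_iw_i)_i$ has an invertible Jacobian on $Q_\sigma^+$. Indeed, $w_ih_i=v_i(Ah)_i$ for all $i$ implies $\sum_i(w_i/v_i)h_i^2=0$. So the minimizer satisfies (7), and by Lemma 2.2(b) it is the only solution in $Q_\sigma^+$. Letting $b\to0$ and using compactness, we also see that $P_\sigma$ is nonempty and bounded.

*Suppose now that $Q_\sigma^+$ is empty.* Then the affine space of vectors $(\sigma_iv_i,\sigma_iw_i)_i$ misses the open positive orthant of $\mathbb R^{2m}$. By separation, there are vectors $\xi,\eta\ge0$, not both zero, such that $\sum_i\sigma_i(\xi_iv_i+\eta_iw_i)$ is a nonpositive constant. For $z_i=\sigma_i\eta_i$, this says that

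$$\sigma_iz_i\ge0,\qquad-\sigma_i(Az)_i=\xi_i\ge0,\qquad\mathbf 1\cdot z\le0,\qquad z\neq0.$$

If $v\in P_\sigma$ and $t\ge0$, then $v+tz\in Q_\sigma$ and $\mathbf 1\cdot(v+tz)\le0$, so $v+tz\in P_\sigma$. Thus $P_\sigma$ is empty or unbounded.

Let $\chi$ be the additive Euler characteristic that gives the value $(-1)^d$ to an open $d$-cell [13, Chap. 4]. It equals $1$ on a nonempty polytope and $(-1)^d$ on an affine space of dimension $d$. It vanishes on an unbounded polyhedron without lines, which is projectively a polytope with a nonempty face removed. By the two cases above, (7) has exactly $\sum_\sigma\chi(P_\sigma)$ solutions.

A point of $Q_\sigma$ lies in $P_\sigma$ if and only if $v_iw_i=0$ for all $i$. Counting the possible signs coordinate by coordinate, we get

$$\sum_\sigma 1_{P_\sigma}(v)=\prod_{i=1}^m\big(1_{\{v_i=0\}}+1_{\{w_i=0\}}\big)=\sum_I1_{L_I}(v),$$

where $L_I=\{v:w_i=0\text{ for }i\in I,\ v_i=0\text{ for }i\notin I\}$. This affine space is nonempty if and only if $\mathbf 1\in\operatorname{range}A_I$, in which case we call $I$ *consistent*. Its dimension is then $\dim\ker A_I$, which has the parity of $|I|$. Adding the contributions of the two values of $\zeta$, we obtain

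$$N=2\sum_{I\text{ consistent}}(-1)^{|I|}=\sum_{I\text{ consistent}}(-1)^{|I|}-\sum_{I\text{ not consistent}}(-1)^{|I|}. \tag{8}$$

Since $z\cdot\kappa_Iz=(\mathbf 1\cdot z)^2/2$, we have $\ker\kappa_I=\ker A_I\cap\mathbf 1^\perp$. This is all of $\ker A_I$ if $I$ is consistent, and a hyperplane in $\ker A_I$ otherwise. Hence (8) equals (6).

For $\sigma=\mathbf 1$, the set $Q_\sigma^+$ contains all small positive vectors, which gives one positive solution of each type. Finally, $N=2^m$ if and only if all the numbers $\dim\ker\kappa_I$ are even. They change by at most one when an index is added to $I$, so they are all even only if they are all zero. □

The next result shows that (3) is necessary for this behavior.

**Theorem 3.2** *Let $k_{ij}>0$ for $1\le i,j\le m$. The following statements are equivalent.*

(a) *For every positive vector $f$, the complex solutions of $x_i=f_i+x_i\sum_jk_{ij}x_j$ are either all real or all non-real.*

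(b) *We have $k_{ij}=\kappa_{ij}\varpi_j$, with $\varpi_j>0$ and $\kappa_{ij}+\kappa_{ji}=1$.*

*Proof* That (b) implies (a) follows from (4) and Lemmas 2.1 and 2.2.

For the converse, we rescale the unknowns by $\varpi_j=2k_{jj}$, so that the matrix becomes $\kappa_{ij}=k_{ij}/\varpi_j$, with $\kappa_{ii}=1/2$. If (b) fails, we may assume that $\beta=\kappa_{12}$ and $\gamma=\kappa_{21}$ satisfy $\beta+\gamma\ne1$. Consider

$$x_1(1-x_1/2-\beta x_2)=f_1,\qquad x_2(1-\gamma x_1-x_2/2)=f_2. \tag{9}$$

For $f_2=0$, the solutions lie on the lines $x_2=0$ and $x_2=2(1-\gamma x_1)$. There they satisfy, respectively,

$$x_1-\tfrac12x_1^2=f_1\qquad\text{and}\qquad(1-2\beta)x_1-\tfrac12(1-4\beta\gamma)x_1^2=f_1.$$

Suppose that $4\beta\gamma\ge1$ and $f_1>1/2$. Then the first equation has non-real roots and the second has a simple real root; note that $4\beta\gamma=1$ forces $\beta\neq1/2$.

Suppose instead that $4\beta\gamma<1$. The two discriminants change sign at $f_1=1/2$ and at $f_1=(1-2\beta)^2/(2-8\beta\gamma)$. These values differ, because

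$$(1-2\beta)^2-(1-4\beta\gamma)=4\beta(\beta+\gamma-1)\neq0,$$

and we take $f_1$ between them.

In both cases we avoid the single value of $f_1$ for which the common point of the two lines is a solution. Then (9) has a simple real solution and a simple non-real one. Both continue as locally biholomorphic functions of $(f_1,f_2)$, and for real data they remain real and non-real, respectively.

Along each of them, the functions $1-\kappa_{k1}x_1-\kappa_{k2}x_2$, $k\ge3$, are not identically zero. We choose $f_1,f_2>0$ at which none of these functions vanishes. The two points $(x_1,x_2,0,\dots,0)$ then solve the full system with $f_3=\dots=f_m=0$, and the Jacobian at each is block triangular and invertible. Both solutions persist for small positive $f_3,\dots,f_m$, so (a) fails. □

### 3.2 Theoretical Results for the Integral Equation

In this subsection, $\kappa$ is admissible, $\lambda_c=(2\int_0^1f)^{-1}$ and $0<\lambda<\lambda_c$. We denote by $\Lambda$ the set of $\lambda\in(0,\lambda_c)$ for which (1) has two continuous solutions.

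Let $\nu_m$ be quadrature rules with positive weights that converge for every continuous function. For large $m$, Theorem 3.1 applies, and the corresponding quantities $a_m,p_m,\theta_m$ converge to $a,p,\theta$.

**Lemma 3.1** *Let $y_m$ solve (5) for $\nu_m$, $p_m$ and $\zeta_m\to\zeta>0$, with $\int|y_m|\,d\nu_m\le R$. A subsequence of the functions $w_m(s)=1-\zeta_m\int A(s,t)y_m(t)\,d\nu_m(t)$ converges uniformly on $[0,1]$ to a function $w$ such that*

$$|w(s)-w(s')|\le\zeta R\max_t|A(s,t)-A(s',t)|,\qquad\int_0^1\frac{p}{|w|}\le R. \tag{10}$$

*If $w$ has no zero, then $p/w$ is a positive continuous solution of (5), and $p_m/w_m\to p/w$ uniformly along the subsequence.*

*Proof* The Arzelà–Ascoli theorem gives the subsequence and the first inequality. For the second, we pass to the limit in $\int p_m/(|w_m|+\varepsilon)\,d\nu_m\le R$ and then let $\varepsilon\to0$.

If $w$ has no zero, we can pass to the limit in the definition of $w_m$, since $y_m=p_m/w_m$ at the nodes. The resulting solution has constant sign and integral one, so it is positive. □

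**Theorem 3.3** *Every continuous complex-valued solution of (1) is positive. There is exactly one of the first type and at most one of the second type. The set $\Lambda$ is open and contains an interval $(\lambda_1,\lambda_c)$.*

*Proof* A continuous solution is real by Lemma 2.2(a), has no zero because $f>0$, and has positive integral. So it is positive, and Lemma 2.2(b) allows at most one of each type.

We apply Lemma 3.1, with $R=1$, to the positive solutions given by Theorem 3.1. Then $w\ge1-\zeta\max|A|$, so a continuous solution exists whenever $\zeta\max|A|<1$. Since $\max|A|<1$, this holds for $\zeta=\theta$, and it holds for $\zeta=1/\theta$ when $\lambda$ is close to $\lambda_c$.

At a continuous solution, $F'(x)$ is the sum of the multiplication by $f/x>0$ and a compact operator on $C[0,1]$. It is invertible by Lemma 2.2(c). The implicit function theorem then shows that $\Lambda$ is open. □

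By a *modulus* we mean a continuous, increasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$. We say that $\kappa$ has modulus $\omega$ if $|\kappa(s,t)-\kappa(s',t)|\le C\omega(|s-s'|)$ for some constant $C$.

**Theorem 3.4** *We have $\Lambda=(0,\lambda_c)$ for every positive continuous $f$ and every admissible kernel with modulus $\omega$ if and only if*

$$\int_0^1\frac{dr}{\omega(r)}=\infty. \tag{11}$$

*If (11) holds, then for each such equation and each $\lambda\in(0,\lambda_c)$:*

(a) *there are no other solutions in $L^1(0,1)$, real or complex;*

(b) *the two positive solutions of (2) converge to the two solutions of (1), uniformly at the nodes;*

(c) *for every $R$, if $m$ is large enough, all other solutions of (2) satisfy $\sum_j\varpi_j|x_j|>R$.*

*Proof* Assume (11). A function $w$ with modulus $\omega$ and $\int p/|w|<\infty$ has no zero, since $w(s_0)=0$ would give $|w(s)|\le C\omega(|s-s_0|)$.

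This applies to $w=1-\zeta Ay$ for any integrable solution $y$ of (5). Hence $y$ is continuous, which proves (a).

By (10), it also applies to every limit $w$ in Lemma 3.1. Taking positive discrete solutions, we obtain a continuous solution of each type, and their uniqueness gives (b). If (c) failed, a bounded sequence of non-positive solutions of one type would have a subsequence that is eventually positive, which is absurd.

Now assume that (11) fails. We take $f=1$ and $A(s,t)=c(\omega(t)-\omega(s))$, with $0<c\,\omega(1)<1$. This kernel is admissible and has modulus $\omega$. For a positive continuous solution of (5), we have $w(s)=w(0)+\zeta c\,\omega(s)$ with $w(0)>0$. Therefore

$$1=\int_0^1\frac{ds}{w(s)}<\frac1{\zeta c}\int_0^1\frac{ds}{\omega(s)}.$$

This is false for $\zeta=1/\theta$ when $\lambda$ is small. □

The last example is a form of the condensation in Kingman's selection–mutation model [14]. There the second solution is lost once and does not return. We now show that it can disappear and reappear in any way that Theorem 3.3 permits.

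**Theorem 3.5** *Let $f$ be positive and continuous, and let $\mathcal U\subseteq(0,\lambda_c)$ be an open set containing an interval $(\lambda_1,\lambda_c)$. There is an admissible kernel, of rank at most three, for which $\Lambda=\mathcal U$.*

*Proof* The change of variable $s\mapsto\int_0^sp$ reduces (5) to the case $p=1$. Let $Z$ consist of $0$ and the values of $\theta$ that correspond to $\lambda\notin\mathcal U$. Then $Z$ is a compact subset of $[0,\tau_0]$ for some $\tau_0\in(0,1)$.

We look for a kernel $A(s,t)=g(s)\cdot Jg(t)$, where $g:[0,1]\to\mathbb R^2$ is continuous and $J$ is the rotation by $\pi/2$. Suppose that $\tau>0$ and $u\in\mathbb R^2$ are such that $y=1/(1-u\cdot g)$ is integrable and

$$\int_0^1\frac{g(s)\,ds}{1-u\cdot g(s)}+\tau Ju=0. \tag{12}$$

Then $Ay=\tau\,u\cdot g$, so $y$ solves (5) with $\zeta=1/\tau$. We shall arrange that the lines $\{u:u\cdot g(s)=1\}$ touch the curve $u(\tau)$ defined by (12) exactly when $\tau\in Z$.

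*Step 1: an unperturbed kernel.* Choose $\alpha\in(\tau_0,1)$ and $R>1$ with $R^2\alpha<1$. Let $T$ be the triangle with vertices

$$e_1=(\sqrt\alpha,0),\qquad e_2=Je_1,\qquad e_3=-e_1-e_2.$$

The origin is interior to $T$, we have $|e\cdot Je'|\le\alpha$ for $e,e'\in T$, and $e_2\cdot Je_1=\alpha$. Let $g_0:[0,1]\to T$ be a continuous path with $g_0(1)=0$. We require it to stay at $e_1$ for time $1-\delta$, and at each of $e_2$ and $e_3$ for positive time. The small number $\delta$ is fixed below.

On the bounded open triangle $D=\{u:u\cdot e_k<1,\ k=1,2,3\}$, we put

$$G_0(u)=\int_0^1\frac{g_0}{1-u\cdot g_0},\qquad H_0(u)=u\cdot G_0(u)=\int_0^1\frac{1}{1-u\cdot g_0}-1.$$

The field $G_0$ is the gradient of $-\int\log(1-u\cdot g_0)$. Both this function and $H_0$ have positive definite Hessians and tend to $+\infty$ at $\partial D$.

Hence the equation $G_0(u)+\tau Ju=0$ has a solution for $\tau=0$, and at most one for each $\tau$. Its derivative $G_0'(u)+\tau J$ is invertible, and its solutions lie in the compact set $\{H_0=0\}$. By continuation, it has a continuous solution $u_0:[0,1]\to D$.

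Fix $\tau\le\tau_0$, and write $u=u_0(\tau)$, $y=1/(1-u\cdot g_0)$ and $V=\int y^2$. Then $\int y=1$ and

$$\nabla H_0(u)=\int g_0y^2\in V\,T,\qquad u\cdot\nabla H_0(u)=V-1.$$

Let $\rho$ be the integral of $y$ over $\{g_0\ne e_1\}$. Since $JG_0(u)=\tau u$, we have

$$\alpha(1-\rho)-\alpha\rho\le e_2\cdot JG_0(u)=\tau\,u\cdot e_2\le\tau_0.$$

By the Cauchy–Schwarz inequality, $V\ge\rho^2/\delta\ge(\alpha-\tau_0)^2/(4\alpha^2\delta)$. We fix $\delta$ so small that $V>1$ and $V/(V-1)<R$ for all $\tau\le\tau_0$. Then

$$n_0(\tau)=\frac{\nabla H_0(u_0(\tau))}{u_0(\tau)\cdot\nabla H_0(u_0(\tau))}$$

lies in the interior of $RT$ for $0\le\tau\le\tau_0$.

*Step 2: the perturbation.* Let $\mathcal C$ be the middle-thirds Cantor set. Let $c:[-1,1]\to[0,\tau_0]$ be $\tau_0$ times the Cantor function, extended by zero to $[-1,0]$. We put

$$E=\mathcal C\cap c^{-1}(Z),\qquad r(s)=1-\operatorname{dist}(s,E)^{1/10}.$$

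Then $c(E)=Z$, $0\le r\le1$, $r(-1)=0$, and $r=1$ exactly on the null set $E$. Moreover,

$$\int_{-1}^1(1-r)^{-3}\le\int_{-1}^1\operatorname{dist}(s,\mathcal C)^{-3/10}\,ds<\infty, \tag{13}$$

because $\sum_k2^k3^{-7k/10}$ converges.

For $0\le r<1$, let $\psi_r(t)=1/(1-rt)$ if $t\le1$. For $t>1$, let $\psi_r$ be the second-order Taylor polynomial of this function at $t=1$. Then $\psi_r$ is of class $C^2$. On bounded intervals, $\psi_r$, $\psi_r'$ and $\psi_r''$ are $O((1-r)^{-3})$ uniformly in $r$. The function $rt\psi_r(t)$ is convex: it equals $1/(1-rt)-1$ for $t\le1$, and it is a polynomial in $t-1$ with nonnegative coefficients for $t\ge1$.

For $\varepsilon\in\mathbb R$, $n\in C([0,\tau_0],\mathbb R^2)$ and $u\in D$, we define

$$G(u)=(1-\varepsilon)G_0(u)+\frac\varepsilon2\int_{-1}^1r(s)\,n(c(s))\,\psi_{r(s)}\big(u\cdot n(c(s))\big)\,ds,\qquad H(u)=u\cdot G(u).$$

We consider the following system for $(u,n)\in C([0,1],\mathbb R^2)\times C([0,\tau_0],\mathbb R^2)$:

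$$\begin{cases}G(u(\tau))+\tau Ju(\tau)=0,&0\le\tau\le1,\\[2pt] n(\tau)-\dfrac{\nabla H(u(\tau))}{u(\tau)\cdot\nabla H(u(\tau))}=0,&0\le\tau\le\tau_0.\end{cases} \tag{14}$$

The left-hand side involves only $\psi_r$ and $\psi_r'$. By (13) and dominated convergence, it is a $C^1$ function of $(\varepsilon,u,n)$ near $(0,u_0,n_0)$, where it vanishes. Its derivative with respect to $(u,n)$ at that point is block triangular. The diagonal blocks are the multiplication by $G_0'(u_0(\tau))+\tau J$ and the identity.

By the implicit function theorem, (14) has a solution for some $\varepsilon\in(0,1)$ such that $u$ takes values in $D$, $n$ takes values in $RT$, and the denominator is positive.

*Step 3: the points of contact.* The function $H$ is strictly convex on $D$, and $H(u(\tau))=0$ for all $\tau$ by (14). Let $\tau'\le\tau_0$ and $\tau\neq\tau'$. We have $u(\tau')\cdot n(\tau')=1$, so $u(\tau')\ne0$. The first equation of (14) then shows that $u(\tau)\ne u(\tau')$. Strict convexity gives $\nabla H(u(\tau'))\cdot(u(\tau)-u(\tau'))<0$. Thus

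$$u(\tau)\cdot n(\tau')\le1,\quad\text{with equality if and only if }\tau=\tau'. \tag{15}$$

In particular, the polynomial extension of $\psi_r$ is never used in the first equation of (14).

Let $g$ run through the path $g_0$ in time $1-\varepsilon$ and then through the path $s\mapsto r(s)n(c(s))$ in time $\varepsilon$, with affine changes of parameter. It is continuous, since both pieces vanish at the junction. Its values lie in $RT$, so $|A|\le R^2\alpha<1$. Hence $\kappa=(1+A)/2$ is admissible and has rank at most three.

The continuous function $w=1-u(\tau)\cdot g$ is positive on the first piece, and it is at least $1-r$ on the second. So $y=1/w$ is integrable and positive almost everywhere, and the first equation of (14) is (12). By (15), $w$ vanishes precisely at the points of the second piece where $s\in E$ and $c(s)=\tau$. Such points exist if and only if $\tau\in Z$.

Take $\tau=\theta$. If $\theta\notin Z$, then $y$ gives a continuous solution of the second type. If $\theta\in Z$, then $y$ is not essentially bounded, and Lemma 2.2(b) excludes a positive continuous solution of that type. By Theorem 3.3, $\Lambda=\mathcal U$. □

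### 3.3 Examples

*Example 3.1 (Chandrasekhar's equation)* System (17) of [1] is (2) with $m=8$, Gauss–Legendre nodes and weights, $f=1$, $\lambda=1/4$ and $\kappa_{ij}=t_i/(t_i+t_j)$. This kernel is discontinuous at the origin, but Theorem 3.1 needs only (3). All principal minors are nonzero by Cauchy's determinant formula. Hence the system has 256 solutions, all real and simple, and exactly two are positive. Here $\theta=3-2\sqrt2$, and $\sum_j\varpi_jx_j$ takes each of the values $4\pm2\sqrt2$ at 128 solutions. For this particular kernel, the count can also be obtained from the discrete-ordinate formulas of [2].

*Example 3.2 (A Lipschitz kernel)* Let $\kappa(s,t)=\frac12+c(s-t)$, with $0<c<1/2$. Then $\dim\ker\kappa_I=\max\{|I|-2,0\}$, and (6) gives

$$N=1+m+\sum_{k=2}^m(-1)^k\binom mk=2m.$$

By Theorem 3.4, for $0<\lambda<\lambda_c$, two of these solutions converge to the two solutions of (1). The other $2m-2$ tend to infinity in the weighted $\ell^1$-norm.

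## 4 On the Super-Halley Method and Its Modification

In this section, we apply (4) to the two methods tested in [1]. We work in the real space $L^1(\nu)$, and we assume (3), $0\le\kappa\le1$ and $2\lambda a<1$. With $U=[F'(x)]^{-1}F(x)$ and $L=[F'(x)]^{-1}F''U$, the Super-Halley and Chebyshev steps are, respectively,

$$x\mapsto x-\Big(I+\tfrac12L(I-L)^{-1}\Big)U\qquad\text{and}\qquad x\mapsto x-\Big(I+\tfrac12L\Big)U.$$

The Super-Halley method (SHM) iterates the first step. Since $F''$ is constant, the modified method (MSHM) of [1] is a Super-Halley step followed by a Chebyshev step. For a sequence of iterates, we put $q_n=(M(x_n)-M_1)/(M(x_n)-M_2)$.

**Proposition 4.1** *As long as the iterates are defined, we have*

$$q_{n+1}=q_n^4\quad\text{for SHM},\qquad q_{n+1}=q_n^{12}\,\frac{q_n^4+2}{2q_n^4+1}\quad\text{for MSHM}. \tag{16}$$

*If either method converges to a solution, that solution is of the first type when $\lambda M(x_0)<1$ and of the second type when $\lambda M(x_0)>1$.*

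*For $x_0=0$, both methods are well defined and increase to the positive solution $x^*$ of the first type. In this case $q_0=\theta$ and, independently of the kernel,*

$$\|x^*-x_n\|_{L^1(\nu)}=(M_2-M_1)\frac{q_n}{1-q_n}. \tag{17}$$

*Proof* Differentiating (4) gives

$$M(F'(x)h)=\varphi'(M(x))M(h),\qquad M(F''(h,k))=\varphi''M(h)M(k).$$

Hence $M(x_n)$ follows the corresponding scalar method for $\varphi$. In the variable $q$, the two scalar steps are $q\mapsto q^4$ and $q\mapsto q^3(q+2)/(2q+1)$, which proves (16). Both maps in (16) preserve the regions $|q|<1$ and $|q|>1$, and these correspond to $\lambda M<1$ and $\lambda M>1$.

For the last part, we adapt the monotonicity argument used for Newton's method in [15]. Suppose that $x\ge0$, $F(x)\le0$ and $M(x)\le M_1$. Then $I-F'(x)$ is a positive operator of norm $\lambda M(x)<1$, so $u=-U\ge0$. Also, $L$ is a positive operator of norm $\varphi\varphi''/\varphi'^2<1/2$, with $\varphi$ and $\varphi'$ evaluated at $M(x)$.

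Each step therefore has the form $x\mapsto x+u+v$ with $v\ge0$, and

$$F(x+u+v)=F'(x)\big(v-\tfrac12Lu-Lv\big)+\tfrac12F''(v,v).$$

The first term on the right is zero for the Super-Halley step, and it is $F''(u,v)\le0$ for the Chebyshev step. The second term is nonpositive. Both scalar steps also preserve $0\le q<1$, so the three assumptions on $x$ hold at the new point.

Thus, from $x_0=0$, the iterates increase and $M(x_n)\to M_1$. They converge in $L^1(\nu)$ to a positive solution of the first type, and $\|x^*-x_n\|=M_1-M(x_n)$. This is (17). □

*Example 4.1 (Chandrasekhar's equation)* In Example 3.1, both starting points used in [1], $\overline 0$ and $\overline 3$, satisfy $\lambda M(x_0)<1$. So neither method can reach any of the 128 solutions of the second type from them. From $\overline0$, the error (17) of SHM is exactly $4\sqrt2\,\theta^{4^n}/(1-\theta^{4^n})$. It first falls below $10^{-750}$ at $n=5$, in agreement with [1, Table 3].

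## 5 Conclusions

For positive $f$ and positive $\lambda$ below the critical value, the identity $\kappa(s,t)+\kappa(t,s)=1$ makes every solution of (2) real, and (6) gives their number. Among systems with positive coefficients, it is the only structure that keeps real and non-real solutions from coexisting for all positive $f$.

The integral equation with an admissible kernel has one or two continuous solutions. Osgood's condition on the modulus guarantees two, and no weaker modulus does. Under continuity alone, the set of parameters with two solutions is open and contains a left neighborhood of $\lambda_c$, and it has no other restriction. We have not determined the basins of attraction of the individual solutions beyond Proposition 4.1.
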